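# COPS AND INVISIBLE ROBBERS ON TREES: TRADING COPS FOR TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Cops and invisible Robber* game the robber watches the cops, who cannot see him but may randomize. One cop wins this game on every tree, whereas a search that is certain to succeed can need order $\log n$ cops on a tree with $n$ vertices. We ask how much time the missing cops cost. We prove that the largest expected capture time for $K$ cops on trees with $n\ge 2K$ vertices is $n^{1+1/K}$, up to a factor polynomial in $K$, whatever the speed of the robber. When his speed is $1$ or at least $3$, we also determine the capture time of *every* such tree, up to a factor depending only on $K$. For fixed $K$, it follows that raising the speed from $1$ to $3$ can gain him a factor of order $n^{1/K}$, and raising it further gains only a constant. For one cop we solve the game exactly when the speed is at least $3$, and up to an additive $O(n)$ when it is $1$. The worst trees then have capture times $n^2/8+O(n)$ and $n^2/16+O(n)$, respectively.

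## 1. Introduction

In *Cops and Robber*, due to Nowakowski and Winkler [12] and Quilliot [15], a team of $K$ cops and a robber move in turns along the edges of a graph. The cops win when one of them reaches the robber's vertex. We study the variant CiR of Kehagias, Mitsche and Prałat [7] (see also [9]), in which the robber is *invisible*. He knows the cops' past moves, but not the outcomes of their future random choices. The quantity of interest is the expected capture time under optimal play.

If capture must be certain, then the cops are playing *zero-visibility* Cops and Robber [2, 3] or, against an infinitely fast robber, a form of *graph search* [4, 10, 13]. In both games some trees on $n$ vertices require order $\log n$ cops. The time taken by deterministic zero-visibility strategies is studied in [14]. In CiR a single cop suffices on every tree. This gap between the deterministic and randomized games is pointed out in [7, Section 7], and it suggests the question that we answer here.

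> *How much time does it cost to search a tree with too few cops, and how does the answer depend on the robber's speed?*

The earlier results that we know for trees in CiR concern one cop. Isler, Kannan and Khanna [6] let a pursuer walk repeatedly to a random leaf. This catches an arbitrarily fast evader in expected time of order at most $n$ times the diameter, so the quadratic upper bound for one cop is theirs. In [7] the capture time is found for paths and stars, asymptotically for brooms, and within a factor $d/(d-1)$ for complete $d$-ary trees. Subdivided stars are treated in [8]. The hunter and rabbit game [1] is different, since there the evader is also blind.

We show that $K$ cops need time $n^{1+1/K}$ on the worst trees, up to a factor polynomial in $K$. Behind this bound is a recursively defined parameter that gives the order of the capture time of each individual tree, for fixed $K$ and for speed $1$ or at least $3$. The main work is the lower bound. It requires a robber strategy that withstands every way of coordinating the cops, and that a slow robber can carry out.

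Several ingredients come from earlier work. The random descent is from [6, 7], and a robber who stays at distance two from a single cop appears in [7, Theorem 6.3]. Leaving one cop on guard while the others search a branch is the basis of deterministic tree search [4, 10, 13]. A guard who oscillates along an edge is used in [2, 3]. Our one-cop game reduces to a search for an evader who relocates between looks, a type of game that goes back to Norris [11].

Section 2 fixes notation and describes how the robber will move. Section 3 treats one cop, and also serves as an extended example. Section 4 handles $K$ cops on an arbitrary tree. Section 5 finds the worst trees and the largest cost of speed, and Section 6 lists open problems.

## 2. Preliminaries

Throughout, $G$ is a tree with $n$ vertices. We use the following conventions.

1. The distance is $d$ and the diameter is $D$. The path from $u$ to $v$ is $[u,v]$, and $(u,v]$ is this path without $u$.
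2. At time $0$ the cops choose their vertices, and then the robber chooses his. In each later turn every cop traverses at most one edge. Then a robber of *speed* $s\in\mathbb N\cup\{\infty\}$ traverses at most $s$ edges. He is captured as soon as he shares a vertex with a cop, so he cannot pass through one. The capture time is $T$.
3. We write $ct_i^K(G,s)=\inf\sup E(T)$, with the infimum over strategies of $K$ cops and the supremum over robber strategies. It is nondecreasing in $s$. In the notation of [7], $ct_i^1(G,1)=ct_i(G)$. All our lower bounds exhibit a robber strategy, so they also hold for $\sup\inf E(T)$.
4. A *schedule* is a sequence of legal positions of the cops, each regarded as a multiset of vertices. A *step* is the traversal of one edge by one cop. The cops learn nothing before capture, so in lower bounds we may condition on their schedule and treat it as deterministic.
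5. A *branch* is a component $B$ of $G-e$, for an edge $e$. The end of $e$ in $B$ is the *entrance* of $B$, and the other end is its *post*.
6. The *meet* of the cops towards $z$ is their lowest common ancestor when $G$ is rooted at $z$.

The meet moves by at most one edge per turn. Indeed, two successive meets are comparable, since both are ancestors of the lower of the two positions of any one cop. If they differ, the parent of the lower meet is a common ancestor of the cops at the other time, and so it is the other meet.

Our robber will always have a target, and will wait near the cops on his way to it.

**Definition 2.1.** A *plan* against $K$ cops is a randomized rule that reads, turn by turn, a schedule starting with all cops on one vertex. At some time it may *fail*. At each earlier time $t$ it names distinct vertices $g_t$ (the *gate*) and $z_t$ (the *target*), subject to the following conditions.

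- **(P1)** No cop is on $(g_t,z_t]$. If all cops are on one vertex, then $g_t$ is that vertex.
- **(P2)** $d(g_{t-1},g_t)\le1$.
- **(P3)** If $z_t\ne z_{t-1}$, then $g_{t-1}$ is an interior vertex of both $[g_t,z_{t-1}]$ and $[g_t,z_t]$, and at time $t$ no cop is on $(g_t,z_{t-1}]$.

The plan is *slow* if the two paths in (P3) always share the vertex after $g_{t-1}$ as well. It has *strength* $\sigma$ if, for every such schedule and every $t$, the probability that it fails by time $t$ is at most the number of steps made by time $t$, divided by $\sigma$.

**Lemma 2.2.** *A robber of speed $3$ can avoid capture for as long as a plan has not failed. For a slow plan, speed $1$ suffices.*

*Proof.* At time $t$ the robber goes to the vertex $y_t$ of $(g_t,z_t]$ at distance $\min\{2,d(g_t,z_t)\}$ from $g_t$.

Suppose that $z_t=z_{t-1}$. By (P2) and $g_t\ne z_t$, the vertex $y_{t-1}$ lies on $(g_t,z_t]$ and is within distance $1$ of $y_t$. By (P1) this path contains no cop.

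Suppose that $z_t\ne z_{t-1}$. Then $y_t$ is a neighbour of $g_{t-1}$, and $y_{t-1}$ is within distance $2$ of $g_{t-1}$. The route from $y_{t-1}$ through $g_{t-1}$ to $y_t$ has length at most $3$, and contains no cop by (P1) and (P3). If the plan is slow, then $y_t$ is the first vertex of $(g_{t-1},z_{t-1}]$, so $d(y_{t-1},y_t)\le1$. $\square$

## 3. One Cop Can Need Quadratic Time

In this section $K=1$, $n\ge3$, and $G$ has $m$ leaves. The indices $i,j$ range over the leaves.

**Theorem 3.1.** *There is a positive probability vector $p$ on the leaves such that, with $Q=\sum_{i,j}p_ip_jd(i,j)$,*
$$\frac{Q}{p_i}=(m-1)Q+\sum_jp_jd(i,j)\qquad\text{for every leaf }i.\tag{1}$$
*For any such $p$ and every $s\ge3$,*
$$ct_i^1(G,s)=(m-1)Q+\min_{x\in V(G)}\sum_jp_jd(x,j).$$
*If the neighbour of every leaf has degree $2$, this formula holds for every $s\ge1$.*

A simpler quantity gives a close approximation. Let
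$$\Lambda(G)=\frac1{m-1}\sum_{i,j}d(i,j).$$
This is the number of leaves times the mean distance between distinct leaves, a rescaling of the terminal Wiener index [5]. Let $G'$ be the tree obtained by deleting the leaves of $G$.

**Theorem 3.2.** *For $s\ge3$ we have $\Lambda(G)-3D\le ct_i^1(G,s)\le\Lambda(G)+D$. If $G$ is not a star, then*
$$\Lambda(G')-3D\le ct_i^1(G,1)\le\Lambda(G')+3m.$$

**Corollary 3.3.** *The maximum of $ct_i^1(G,s)$ over trees with $n$ vertices is $n^2/16+O(n)$ for $s=1$, and $n^2/8+O(n)$ for $s\ge3$. For the complete $d$-ary tree of depth $L$, with $d\ge2$ fixed and $L\to\infty$, the capture time is $(2+o(1))Ld^{L-1}$ for $s=1$, and $(2+o(1))Ld^L$ for $s\ge3$.*

In particular, the upper bound in [7, Theorem 6.3] is asymptotically sharp for fixed $d$.

*Proof of Theorem 3.1.* Maximize $\prod_ip_i/\sqrt Q$ over positive probability vectors. Since $Q\ge\prod_ip_i$, this function tends to $0$ at the boundary of the simplex, so the maximum is attained. At a maximizer the quantity $1/p_i-\sum_jp_jd(i,j)/Q$ does not depend on $i$. Multiplying by $p_i$ and summing shows that it equals $m-1$. This is (1).

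Now put
$$v(x)=(m-1)Q+\sum_jp_jd(x,j).$$
Then $p_iv(i)=Q$ for each leaf $i$, and $|v(x)-v(y)|\le d(x,y)$. We show that $v(x)$ is the value of the game when the cop starts at $x$.

*The cop.* From $x$ he walks to a random leaf $I$ with law $p$, and then repeats from there. Root $G$ at $x$, and let $P_y$ be the probability that the walk visits $y$. Suppose that the cop has reached $y$ and the robber is strictly below $y$. We claim that, conditionally on the history,
$$E\big(v(I)\,\mathbf 1_{\{\text{capture during this walk}\}}\big)\ge Q/P_y.$$
With probability $P_{y'}/P_y$ the cop moves to the child $y'$ whose subtree contains the robber. If the robber is at $y'$, he is captured, and the conditional mean of $v(I)$ is at least $Q/P_{y'}$. Otherwise he remains strictly below $y'$, and we use induction from the leaves. This proves the claim.

Since $P_x=1$, we get
$$E\big(d(x,I)+v(I)\mathbf 1_{\{\text{no capture}\}}\big)\le\sum_ip_id(x,i)+mQ-Q=v(x).$$
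Iterating gives $E(T)\le v(x)$ against a robber of any speed.

*The robber.* For a vertex $x$ and a leaf $j$ put
$$\pi_x(j)=\frac{d(x,j)+v(j)-v(x)}{v(j)}\ge0.$$
Using $1/v(j)=p_j/Q$, we find that $\sum_j\pi_x(j)=1$. Also $\pi_j(j)=0$.

Let $x_0$ be the cop's starting vertex, and let $x_k$ be the first leaf other than $x_{k-1}$ that he visits after $x_{k-1}$. The gate is the cop's vertex. When he reaches $x_k$, the plan fails if $x_k$ is the current target. Otherwise a new target is drawn from $\pi_{x_k}$. This is a plan, and it is slow if the neighbours of the leaves have degree $2$.

Let $S_k=\prod_{l=1}^k(1-\pi_{x_{l-1}}(x_l))$ be the probability that the plan survives the visit to $x_k$. By the definition of $\pi$,
$$S_{k-1}\,d(x_{k-1},x_k)=S_{k-1}v(x_{k-1})-S_kv(x_k).$$
If with positive probability the plan never fails, then $E(T)=\infty$. Otherwise Lemma 2.2 and this identity give
$$E(T)\ge\sum_{k\ge1}S_{k-1}d(x_{k-1},x_k)=v(x_0).\qquad\square$$

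*Proof of Theorem 3.2.* Put $a_i=\sum_jp_jd(i,j)$, so that $a_i\le D$ and $\sum_ip_ia_i=Q$. By (1), $p_i(m-1+a_i/Q)=1$. Multiply each term $d(i,j)$ by these expressions for $i$ and for $j$. This gives
$$(m-1)\Lambda(G)=(m-1)^2Q+\frac{2(m-1)}Q\sum_ip_ia_i^2+\frac1{Q^2}\sum_{i,j}p_ia_i\,p_ja_j\,d(i,j).$$
The last two terms add up to a number between $0$ and $(2m-1)D$. Hence $0\le\Lambda(G)-(m-1)Q\le3D$, and the first assertion follows from Theorem 3.1.

Now let $s=1$. Form a subtree $G^*$ by adding to $G'$ one leaf of $G$ next to each leaf of $G'$. The robber stays in $G^*$ and plays against the cop's nearest-point projection onto it. The last statement of Theorem 3.1 applies to $G^*$, so
$$ct_i^1(G,1)\ge\Lambda(G^*)-3D\ge\Lambda(G')-3D.$$

For the upper bound, let $G'$ have $m'\ge2$ leaves. The cop starts at a uniformly random one. In each round he walks from his current vertex $x$ to a uniformly random leaf of $G'$. Let $m_y$ be the number of destinations whose path from $x$ contains $y$. At each vertex $y$ of his walk, he checks each adjacent leaf of $G$ independently with probability $1/m_y$, by stepping to it and back. During a check, a robber of speed $1$ cannot cross $y$ without being captured.

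By induction from the leaves, a robber below $y$ is captured in the rest of the round with probability at least $1/m_y$. So each round succeeds with probability at least $1/m'$, whatever happened before it. Each leaf of $G$ is checked with probability $1/m'$, so a round has mean length
$$\frac{(m'-1)\Lambda(G')}{m'^2}+\frac{2m}{m'}.$$
The length of round $k$ is independent of the first $k-2$ rounds. Therefore $E(T)$ is at most this mean times $1+\sum_{k\ge2}(1-1/m')^{k-2}=m'+1$. The product is at most $\Lambda(G')+3m$. $\square$

*Proof of Corollary 3.3.* Consider a tree with $a\ge2$ leaves and $b$ other vertices. Each pendant edge contributes $2$ to $\Lambda$, and each other edge contributes at most $a^2/(2(a-1))$. So $\Lambda\le ab/2+O(a+b)$. For $G$ we have $a+b=n$, and for $G'$ we have $2a+b\le n$. Theorem 3.2 gives the two upper bounds; stars have linear capture time.

To attain them, take a path with $n/2+O(1)$ vertices. At each end attach $\lfloor n/4\rfloor$ leaves if $s\ge3$, or $\lfloor n/8\rfloor$ paths of length $2$ if $s=1$. Finally, in the complete $d$-ary tree the mean distance between distinct leaves is $2L-O(1)$, and the same is true in $G'$. $\square$

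**Remark.** For the star with $N\ge2$ leaves and $s\ge3$, Theorem 3.1 gives $2N-3+2/N$. This is slightly below the value $2N-1$ stated in [7, Section 7], because the cop gains by not rechecking the leaf he has just left.

## 4. The Capture Time of Every Tree

We treat two *modes* together. The *fast* mode will describe speeds $s\ge3$, and the *slow* mode will describe $s=1$. In the slow mode, all plans are required to be slow.

The *rooms* of a branch $B$ with entrance $w$ are defined as follows. In the fast mode, the only room is $B$ itself. In the slow mode, the rooms are the components of $B-w$. In both cases the rooms are again branches of $G$.

For a tree $S$, let $\psi(S)$ be the minimum, over $r\in V(S)$, of the sum of the distances from $r$ to the leaves of $S$. Put $\Phi_0=\infty$ and, for $K\ge1$,
$$\Phi_K(G)=n+\min_S\Big\{\psi(S)+\sum_C\Phi_{K-1}(C)\Big\}.\tag{2}$$
Here $S$ ranges over the nonempty subtrees of $G$, and $C$ ranges over the rooms of the components of $G-S$. Thus $C$ runs over the components of $G-S$ in the fast mode, and over those of $G-N[S]$ in the slow mode, where $N[S]$ is the closed neighbourhood. An empty sum is $0$, so a single vertex has $\Phi_K=1$.

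**Theorem 4.1.** *Let $G$ be a tree with $n\ge2K$ vertices. Let $s=1$ in the slow mode, and $3\le s\le\infty$ in the fast mode. Then*
$$\frac{\Phi_K(G)}{8K^2\,6^K}\le ct_i^K(G,s)\le4(K+1)\,\Phi_K(G).$$

### 4.1. General upper bound

**Lemma 4.2.** *From any vertex of $G$, a team of $K$ cops can perform a randomized search that returns to that vertex and has mean length at most $4\Phi_K(G)$. It captures the robber with probability at least $1/(K+1)$, provided that he stays in $G$. His speed may be arbitrary in the fast mode, and is $1$ in the slow mode.*

*Proof.* We use induction on $K$. Choose $S$ attaining (2), and root $G$ at a vertex $r$ attaining $\psi(S)$. Let $m$ be the number of childless vertices of $S$, and let $m_y$ be the number of them in the subtree of $y$. If $K=1$, there are no rooms.

Suppose that the cops stand at $y\in S$, and that $B$ is a component of $G-S$ with post $y$ and entrance $w$. They *inspect* $B$ as follows.

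- In the fast mode, one cop stays at $y$. The others step to $w$, search $B$ by induction, and step back.
- In the slow mode, all cops step to $w$, and one of them then alternates between $y$ and $w$. The others visit the rooms in turn, searching each by induction and returning to $w$. Finally all cops gather at $y$.

In the slow mode, a robber who steps on $y$ or $w$ during the inspection is captured by the next cop move. So in both modes an inspection keeps him in his component of $G-y$. If this component is $B$, he is captured with probability at least $1/K$.

In a *trial*, the cops walk from $r$ to a uniformly random childless vertex of $S$, and back. At each vertex $y$ on the way down, they inspect each component of $G-S$ with post $y$, independently with probability $1/m_y$.

Suppose that the robber is below $y$ when the cops arrive there. We claim that he is captured with probability at least $1/(Km_y)$. If his component of $G-y$ is disjoint from $S$, it is inspected with probability $1/m_y$. Otherwise it contains a child $y'\in S$ of $y$. The cops move to $y'$ with probability $m_{y'}/m_y$, and induction from the leaves applies. This proves the claim.

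The search consists of walking to $r$, making $m$ trials and walking back. It succeeds with probability at least
$$1-\Big(1-\frac1{Km}\Big)^m\ge1-e^{-1/K}\ge\frac1{K+1}.$$

Each component of $G-S$ is inspected once on average. The walks to and from $r$ take at most $2n$ turns. Entering and leaving the components and rooms takes at most $2n$ turns on average, and the walks in $S$ take $2\psi(S)$ on average. So the mean length is at most
$$4n+2\psi(S)+4\sum_C\Phi_{K-1}(C)\le4\Phi_K(G).\qquad\square$$

Now repeat the search with fresh random choices. On average at most $K+1$ searches are begun, and the length of a search is independent of whether it is begun. This proves the upper bound in Theorem 4.1.

### 4.2. General lower bound

We first convert strength into time.

**Lemma 4.3.** *Let $n\ge2K$. Then $ct_i^K(G,1)\ge n/(4K)$. If there is a plan of strength $\sigma$ against $K$ cops, then $ct_i^K(G,3)\ge\sigma/(8K^2)$. If the plan is slow, the same bound holds for $ct_i^K(G,1)$.*

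*Proof.* A robber who sits at a uniformly random unoccupied vertex has $\Pr(T>t)\ge1-2Kt/n$. Summing over $t\ge0$ gives the first bound. It implies the others when $\sigma<2Kn$.

Let $\sigma\ge2Kn$. The robber imagines that the cops started together and walked to their actual initial vertices, using at most $Kn$ steps. He runs the plan on this extended schedule. By Lemma 2.2,
$$\Pr(T>t)\ge1-\frac{K(n+t)}\sigma\ge\frac12-\frac{Kt}\sigma.$$
Hence $E(T)\ge\sigma/(8K)$. $\square$

The next lemma is the main step. To enter a room with their full team, the cops must pay for the journey there, and they release the robber everywhere outside its branch. If they leave anyone out, he faces only $K-1$ cops in that room.

**Lemma 4.4.** *Root $G$ at any vertex. Let $B_1,\dots,B_q$ be disjoint branches avoiding the root, with entrances $w_1,\dots,w_q$. Give each of their rooms $C$ a number $h(C)$ as follows:*

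- *$h(C)=\infty$ if $K=1$;*
- *$h(C)=1$ if $K\ge2$ and $C$ is a single vertex;*
- *otherwise, $h(C)$ is the strength of a given plan against $K-1$ cops on $C$.*

*Let $h(B_j)$ be the sum of $h(C)$ over the rooms of $B_j$, and put*
$$W(x)=\sum_{j:\,x\notin B_j}\min\{d(x,w_j),\,h(B_j)\}.$$
*If $W(x)\ge\sigma>0$ for every vertex $x$, then $G$ has a plan of strength $\sigma$ against $K$ cops.*

*Proof.* Call the rooms of the first two kinds *trivial*. Note that the post of one $B_j$ never lies in another.

*Phases.* Each phase has a base vertex $x$. For the first phase, this is the cops' starting vertex. Let $J=\{j:x\notin B_j\}$. The phase ends at the first time that all cops are in a single room of some $B_i$ with $i\in J$. The next phase begins at that time, with base $w_i$. The phases depend only on the schedule. When a phase begins, no cop is in any $B_j$ with $j\in J$.

At the beginning of a phase, choose $j\in J$ with probability $\min\{d(x,w_j),h(B_j)\}/W(x)$. Then choose a room $C$ of $B_j$ with probability $h(C)/h(B_j)$, or arbitrarily if $K=1$. Let $u$ be the entrance of $C$, and $v$ its post. The plan fails if the phase ends in $B_j$.

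*Play within a phase.* If $C$ is trivial, the target is $u$, and the plan also fails if a cop enters $C$.

Otherwise, replace every cop outside $C$ by a cop at $u$, and delete one copy of $u$. This is possible because some cop is outside $C$ until the phase ends. We obtain $K-1$ *virtual* cops on $C$. They start at $u$, and they include every real cop in $C$. They follow a schedule: a cop outside $C$ at time $t-1$ is placed at $u$ at both times $t-1$ and $t$, so we may delete that same cop at both times. The virtual steps are exactly the real steps inside $C$.

Run a fresh copy of the given plan for $C$, the *inner* plan, against the virtual cops. We use its target, and we fail if it fails.

For either kind of room, if no cop is in $C$, the gate is the meet of the cops towards $u$. If some cop is in $C$, it is the gate of the inner plan.

*Verification of (P1)–(P3).* If no cop is in $C$, (P1) follows from the definition of the meet. Otherwise it follows from (P1) for the inner plan, and from the fact that some cop is outside $C$.

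Consider two successive times in a phase. If there is a cop in $C$ at both times, then (P2) and (P3) are inherited from the inner plan. In every other case all virtual cops are at $u$ at both times. The inner gate is then $u$ at both times, so the target does not change, by (P3) for the inner plan. If there is no cop in $C$ at either time, the meet moves by at most one edge. If there is a cop in $C$ at exactly one of the times, the gate is $u$ at that time and $v$ at the other. Thus (P2) holds.

Now suppose that the phase ends at time $t$ in a room $C'$ of $B_i$, where $i\ne j$. Let $u'$ and $v'$ be the entrance and post of $C'$. At time $t-1$ all cops were in $C'\cup\{v'\}$, and at least one was at $v'$. Thus $g_{t-1}=v'$ and $g_t=u'$. The old and new targets both lie in branches of our family other than $B_i$. So the paths from $u'$ to them have $v'$ as an interior vertex, and contain no cop after $u'$. This gives (P2) and (P3). In the slow mode $v'=w_i$, and both paths continue to the post of $B_i$. Hence the plan is slow.

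*Strength.* Consider one phase, cut off at a given time if necessary. For a room $C$, let $a_C$ count the steps of this phase along edges with at least one end in $C$.

Suppose that $j\in J$ and the phase does not end in $B_j$. Given that the room $C$ of $B_j$ was chosen, the failure probability in this phase is at most $a_C/h(C)$. (For $K=1$ it is $0$.) The room $C$ is chosen with probability at most $h(C)/W(x)$. It therefore contributes at most $a_C/\sigma$ to the failure probability.

Suppose that the phase ends in $B_i$. This branch was chosen with probability at most $d(x,w_i)/\sigma$. During the phase the cops traversed every edge of $[x,w_i]$, and this path avoids all $B_j$ with $j\in J\setminus\{i\}$.

No step has been counted twice. So the failure probability in the phase is at most its number of steps divided by $\sigma$. Summing over the phases completes the proof. $\square$

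It remains to find a good family of branches in an arbitrary tree.

**Lemma 4.5.** *Every tree with $n\ge2$ vertices has a plan of strength $6^{-K}\Phi_K(G)$ against $K$ cops.*

*Proof.* Write $\Phi=\Phi_K(G)$. Consider first the following plan. Choose the target uniformly among the vertices other than the starting vertex, and never change it. Use the meet towards the target as the gate, and fail when a cop visits the target. This is a slow plan of strength $n-1\ge n/2$. It suffices if $\Phi\le3n$, so assume that $\Phi>3n$.

For a branch $B$, let $f(B)$ be the sum of $\Phi_{K-1}(C)$ over its rooms. By induction on $K$, we can arrange in Lemma 4.4 that $h(B)\ge6^{-(K-1)}f(B)$. It is therefore enough to find branches with entrances $w_j$, as in that lemma, such that
$$\sum_{j:\,x\notin B_j}\min\{d(x,w_j),\,f(B_j)\}\ge\frac\Phi6\qquad\text{for every }x.\tag{3}$$

Root $G$ at a vertex $r$, and let $G_w$ be the subtree of a vertex $w\ne r$. Let $M(r)$ be the maximum of
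$$\sum_{w\in A}\min\{d(r,w),\,f(G_w)\}\tag{4}$$
over all antichains $A$ of vertices other than $r$. We claim that $M(r)>\Phi/3$.

Call $w\neq r$ *heavy* if $f(G_w)\ge d(r,w)$. Let $S$ be the smallest subtree containing $r$ and all heavy vertices. The leaves of $S$ other than $r$ are heavy and form an antichain, so $\psi(S)\le M(r)$. The entrances of the components of $G-S$ are not heavy and also form an antichain. So the sum over rooms in (2) is at most $M(r)$. Hence $\Phi\le n+2M(r)$, which proves the claim.

For a neighbour $r'$ of $r$, let $M(r,r')$ be the maximum of (4) over antichains in $G_{r'}$. Then $M(r)=\sum_{r'}M(r,r')$. There are two cases.

1. *Some $r$ has $M(r,r')\le M(r)/2$ for all its neighbours $r'$.* Take the branches $G_w$ of an antichain attaining $M(r)$. Given $x$, discard the branches in the component of $G-r$ that contains $x$, if there is one. Each remaining branch avoids $x$ and has $d(x,w)\ge d(r,w)$. Together they contribute at least $M(r)/2$, which gives (3).

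2. *Every $r$ has a neighbour $r'$ with $M(r,r')>M(r)/2$.* Following these neighbours in a finite tree, we reach an edge $rr'$ for which both $M(r,r')$ and $M(r',r)$ exceed $\Phi/6$. Take antichains attaining these two maxima. Since $\Phi/6>1$, neither is $\{r'\}$ or $\{r\}$. Their branches are therefore disjoint and avoid $r$. For any $x$, the antichain on the other side of the edge $rr'$ contributes more than $\Phi/6$, which gives (3). $\square$

Lemmas 4.3 and 4.5 give the lower bound in Theorem 4.1.

### 4.3. Discussion

For fixed $K$, the number $\Phi_K(G)$ can be computed in polynomial time. The recursion meets only subtrees cut off by at most $K$ edges, and for each root the best $S$ is found by dynamic programming from the leaves.

Formula (2) is a quantitative counterpart of the recursion in deterministic tree search, where the removed subtree must be a path [4, 10]. Randomization lets the cops remove any subtree $S$, at the price $\psi(S)$. Theorem 4.1 shows that, for fixed $K$ and the speeds it covers, no other way of coordinating them saves more than a constant factor.

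## 5. The Worst Trees

### 5.1. Cops versus time

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, for all $K\ge1$, all $n\ge2K$ and all speeds $1\le s\le\infty$,*
$$cK^{-4}\,n^{1+1/K}\le\max_Gct_i^K(G,s)\le16K^2\,n^{1+1/K},$$
*where the maximum is over trees with $n$ vertices.*

Since additional cops never hurt, we get the following consequence.

**Corollary 5.2.** *At any speed, $K=K(n)$ cops achieve expected capture time $n(\log n)^{O(1)}$ on all trees with $n$ vertices if and only if $K=\Omega(\log n/\log\log n)$.*

*Proof of Theorem 5.1.* For the upper bound we work in the fast mode. Let $b\ge1$. We claim that a rooted tree with at most $b^K$ childless vertices has $\Phi_K\le(K+b)n$. For $K=1$, take $S=G$.

For $K\ge2$, let $S$ consist of the root and all vertices whose subtree has more than $b^{K-1}$ childless vertices. Then $S$ has at most $b$ childless vertices, so $\psi(S)\le b|S|$. Induction applies to each component of $G-S$, and gives
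$$\Phi_K\le n+b|S|+(K-1+b)(n-|S|)\le(K+b)n.$$
Take $b=n^{1/K}$ and apply Theorem 4.1.

For the lower bound we work in the slow mode. Let $\beta$ be a positive multiple of $K$, and let $H_0$ be a single vertex, which is its own centre. For $1\le j\le K$, build $H_j$ as follows.

1. Take $K+1$ paths of length $\beta^j$ with one common end, the centre of $H_j$.
2. For the far end of each path, take $\beta/K$ copies of $H_{j-1}$.
3. Join that end to the centre of each of its copies by a separate path of length $2$.

We claim that $H_j$ has a slow plan of strength $\beta^{j+1}$ against $j$ cops. Apply Lemma 4.4 to the branches whose entrances are the middle vertices of the paths of length $2$. Each has one room, a copy of $H_{j-1}$. This room has $h\ge\beta^j$, by induction or because $j=1$. For every vertex $x$, at least $\beta$ of these branches avoid $x$ and are at distance at least $\beta^j$ from it. Hence $W(x)\ge\beta^{j+1}$, as claimed. The argument is unaffected if one of the long paths of $H_K$ is lengthened.

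To bound the size, put $\nu_j=(|H_j|+1)/\beta^j$. Then $\nu_0=2$ and
$$\nu_j\le K+3+(1+1/K)\,\nu_{j-1}.$$
So $|H_K|\le e\,(2+K(K+3))\,\beta^K\le17K^2\beta^K$.

Given $n$, let $y=(n/(17K^2))^{1/K}$, and note that $y\ge n^{1/K}/17$. If $y<K(K+2)$, then $n^{1/K}<51K^2$, and the bound $n/(4K)$ of Lemma 4.3 suffices. Otherwise take $\beta=K\lfloor y/K\rfloor$, and lengthen one long path until the tree has $n$ vertices. Since $\beta\ge y\,(1-1/(K+2))$, the plan has strength
$$\beta^{K+1}\ge\frac{y^{K+1}}e\ge\frac{n^{1+1/K}}{289\,e\,K^2}.$$
Lemma 4.3 completes the proof. $\square$

### 5.2. The cost of speed

**Theorem 5.3.** *Fix $K\ge1$, and let $G$ range over trees with $n\ge2K$ vertices. Then, with constants depending only on $K$,*
$$\max_G\frac{ct_i^K(G,\infty)}{ct_i^K(G,3)}=O(1),\qquad\max_G\frac{ct_i^K(G,3)}{ct_i^K(G,1)}=\Theta(n^{1/K}).$$

*Proof.* The first statement follows from Theorem 4.1. The upper bound in the second follows from Theorem 5.1 and Lemma 4.3.

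For the lower bound, fix an integer $b\ge1$ and let $R_0$ be a single vertex. Build $R_j$ from a path of length $2b^j$ by attaching $b$ copies of $R_{j-1}$ to each end, each copy by one edge. Then $|R_K|=O(b^K)$. So we may choose $b=\Theta(n^{1/K})$ and lengthen the main path to obtain exactly $n$ vertices.

Apply Lemma 4.4 in the fast mode, with the copies of $R_{j-1}$ as branches. For every vertex $x$, at least $b$ copies avoid $x$ and are at distance at least $b^j$ from it. By induction, $R_j$ has a plan of strength $b^{j+1}$ against $j$ cops. Hence $ct_i^K(R_K,3)=\Omega(n^{1+1/K})$.

Against speed $1$, however, $j$ cops clear $R_j$ with certainty in $O(|R_j|)$ turns. They clear the copies at one end of the main path, walk to the other end, and clear the copies there. For $j=1$ the copies are leaves, and the cop checks each by stepping to it and back. For $j\ge2$, one cop guards the end of the path while the others clear the copies by induction. Thus $ct_i^K(R_K,1)=O(n)$. $\square$

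## 6. Conclusion

On trees, randomization lets a small team replace the logarithmic number of cops that deterministic search can require. For a fixed number $K$ of cops, the price in the worst case is a factor of order $n^{1/K}$ over linear time, at every speed of the robber. For an individual tree, and speed $1$ or at least $3$, the recursion (2) gives the order of the capture time.

We close with some *open problems*.

1. *Determine the order of $ct_i^K(G,2)$ for each tree.* Theorem 5.1 covers speed $2$, but Theorem 4.1 only places this capture time between the slow and fast values.
2. *Can the factor $6^K$ in Theorem 4.1 be replaced by a polynomial in $K$?* Lemmas 4.2 and 4.4 lose no constant factor per level, so the exponential loss arises only in Lemma 4.5.
3. *For fixed $K\ge2$ and fixed $s$, does $n^{-1-1/K}\max_Gct_i^K(G,s)$ converge?* For one cop the limit is $1/16$ at speed $1$, and $1/8$ at speeds at least $3$.
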